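# A Kakutani Dichotomy for Regular Non-Stationary Degraded Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sequence of independent, non-identical degraded wiretap channels can carry a secret at all. The alphabets are finite, and the main channels are assumed *regular*: they have uniformly bounded likelihood ratios and satisfy a conditioning bound that is automatic for binary inputs. Let $c_i$ be the secrecy capacity of the $i$-th component and $C_i$ the capacity of its main channel. The answer is decided by $\sum_i c_i^2/C_i$, and not by $\sum_i c_i$. If this series diverges, unboundedly long messages can be sent reliably with strong secrecy. If it converges, whatever the legitimate receiver decodes reliably, the eavesdropper decodes reliably too. For the same class, we find the secrecy capacity under every growing normalization of the message length and show that it does not depend on the error probability $\varepsilon\in[0,1)$ when the variational leakage vanishes. In a binary symmetric example at scale $\sqrt n$, the partial strong converse holds, yet any positive error and leakage together increase the capacity.

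## I. Introduction

A sender who relies on noise for confidentiality needs an advantage over the eavesdropper, and that advantage may erode with time. For a degraded wiretap channel $X-Y-Z$, Wyner [1] measured it by the secrecy capacity

$$C_{\mathrm s}(W)=\max_{P_X}\ \big[I(X;Y)-I(X;Z)\big]. \tag{1}$$

Tan and Bloch [2] considered independent components $W_1,W_2,\dots$ that change with time. For weakly symmetric components, they gave a sufficient condition for a *partial strong converse*, under which tolerating decoding errors does not raise the rate as long as the leakage vanishes. When the advantage fades, however, the rate per channel use is zero. It remains to ask whether anything can still be sent in secret, and how much.

One might expect about $\sum_{i\le n}C_{\mathrm s}(W_i)$ nats. To see why this is wrong, let the receivers observe binary symmetric channels (BSCs) with crossover probabilities $0.1$ and $0.1+\eta_i$, where $0\le\eta_i\le0.1$. Then $C_{\mathrm s}(W_i)$ has order $\eta_i$. If $\sum\eta_i^2<\infty$, Kakutani's theorem [3] says that the two noise sequences have mutually absolutely continuous laws. The eavesdropper can then use the legitimate decoder, even though $\sum\eta_i$ may diverge polynomially.

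We show that an obstruction of this kind exists for all regular degraded channels, and that it is the only one.

### A. Related Work

General formulas for the secrecy capacity appear in [2], [4], [5]. For stationary memoryless channels, the strong converse was extended to error $\varepsilon$ and leakage $\delta$ with $\varepsilon+\delta<1$ by Hayashi, Tyagi and Watanabe [6], and to non-degraded channels in [7], [8]. Cheng, Hirche and Tomamichel [9] recently found the strong converse exponent under a fidelity criterion, also for quantum channels. Polar codes for non-stationary wiretap channels are studied in [10]. These works concern messages of length linear in $n$.

The closest quantitative results are the one-shot bounds of [6] and of Yang, Schaefer and Poor [11]. For our channels and small fixed $\varepsilon,\delta$, their standard evaluation places the optimal message length between

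$$\sum c_i-O\Big(1+\sqrt{\textstyle\sum C_i}\Big)\qquad\text{and}\qquad\sum c_i+O\Big(1+\sqrt{\textstyle\sum c_i}\Big).$$

This leaves our question open when $\sum c_i=O(\sqrt{\sum C_i})$. We know of no earlier characterization in that regime.

We borrow the secret sharing scheme of Komargodski, Naor and Yogev [12]. Benhamouda, Halevi and Stambler [13] go in the opposite direction and build weighted secret sharing from wiretap codes. We also use the quadratic form of the less-noisy order, due to van Dijk [14] and Makur and Polyanskiy [15].

### B. Summary of the Approach

For the converse, we slightly amplify the eavesdropper's signal in the components where $c_i/C_i$ is small, until her channel is less noisy than the main channel. This costs $O(c_i^2/C_i)$ in $\chi^2$-divergence. The remaining components are handled by the conditional information density, as in [2], [6].

For the direct part, the usual random coding argument is insufficient. If $\eta_i=0.1/\sqrt i$ above, any $m$ components with uniform inputs have a mutual information gap of $O(\sqrt m)$. This is only a bounded number of standard deviations, so the two information spectra never separate.

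We therefore group components with similar $c_i/C_i$ and turn each group into an erasure channel that favors the legitimate receiver, perhaps only slightly. The message is shared among the groups, and a likelihood ratio test decides which sets of shares reveal it. The shares grow exponentially along the groups, but the groups' capacities grow faster.

### C. Main Contributions

For regular degraded components, we bound the least sum of error and leakage above and below, at every blocklength and message size. The bounds agree up to constants in the exponent and prefactor and an arbitrarily small relative change in message length (Theorem 1). Together with a converse for non-vanishing error (Theorem 2), they give the dichotomy (Theorem 3) and the exact capacity at every scale (Theorem 4).

For stationary channels in this class, the blocklength needed for one secret bit has order $C/c^2$ (Corollary 5). A BSC example shows that at sublinear scales the partial strong converse cannot in general be improved to a full one, and that strong secrecy can cost a polynomial factor (Corollary 6).

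### D. Paper Organization

Section II describes the model, Section III states the results, and Section IV lists what remains open. All proofs are in Section V.

## II. System Model and Definitions

### A. Basic Notations

Logarithms are natural, $[n]=\{1,\dots,n\}$, $\mathbb V$ is the variational distance, and $\chi^2(P\|Q)=\sum(P-Q)^2/Q$. For a channel $F$, an input distribution $P$ and a real vector $v$ on the input alphabet, put

$$vF(y)=\sum_xv(x)F(y|x),\qquad J_F(P,v)=\sum_y\frac{vF(y)^2}{PF(y)}.$$

### B. System Model

The input alphabet $\mathcal X$ has a fixed size $d$. The components act independently, and the $i$-th has law

$$W_i(y,z|x)=W_{Y,i}(y|x)\,T_i(z|y).$$

The eavesdropper's channel is $W_{Z,i}=W_{Y,i}T_i$. The output alphabets are finite, may vary with $i$, and contain no unreachable symbols.

**Definition 1.** Let $\kappa\in(0,1]$. A main channel $W_Y$ is *$\kappa$-regular* if the following hold.

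- **(R1)** $W_Y(y|x)\ge\kappa W_Y(y|x')$ for all $x,x',y$.
- **(R2)** With $u$ uniform on $\mathcal X$, every nonzero eigenvalue of the quadratic form $J_{W_Y}(u,\cdot)$ on zero-sum vectors is at least $\kappa$ times the largest.

**Throughout, all $W_{Y,i}$ are $\kappa$-regular for one fixed $\kappa$. The channels $T_i$ are arbitrary.**

Condition (R2) is automatic for binary inputs, for binary outputs and for $d$-ary symmetric channels. Both conditions hold uniformly on any compact set of strictly positive matrices of the same size and rank. In particular, we cover every fixed strictly positive main channel with any sequence of degraded eavesdroppers. This class neither contains nor is contained in the weakly symmetric class of [2].

**Definition 2.** A code of blocklength $n$ and size $N$ has a uniform message $M\in\mathbb Z_N$, a stochastic encoder, and a decoder that produces $\hat M$ from $Y^n$. Its *message length*, *error* and *leakage* are

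$$k=\log N,\qquad\varepsilon=\Pr(\hat M\ne M),\qquad\delta=\mathbb V(P_{MZ^n},P_M\times P_{Z^n}).$$

Let $\omega_n(N)$ be the minimum of $\varepsilon+\delta$ over such codes. A code sequence has *strong secrecy* if $I(M;Z^n)\to0$.

**Definition 3.** Fix a *scale* $b_n\to\infty$. The capacity $\mathsf C_{\varepsilon,\delta}$ is the supremum of $\liminf k_n/b_n$ over code sequences with $\limsup\varepsilon_n\le\varepsilon$ and $\limsup\delta_n\le\delta$. The *optimistic capacity* $\overline{\mathsf C}$ is the same supremum under the conditions $\liminf\varepsilon_n<1$ and $\delta_n\to0$. The *partial strong converse* holds at this scale if $\mathsf C_{0,0}=\overline{\mathsf C}$.

For $b_n=n$ and vanishing leakage, these are the notions of [2] under the variational secrecy metric.

## III. Main Results

### A. Basic Quantities

Let $c_i=C_{\mathrm s}(W_i)$, let $C_i$ be the capacity of $W_{Y,i}$, and define

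$$t_i=\frac{c_i}{C_i}\in[0,1],\qquad h_i=c_it_i=\frac{c_i^2}{C_i},$$

with $t_i=h_i=0$ if $C_i=0$. For an index set $\mathcal G$, write $c(\mathcal G)=\sum_{i\in\mathcal G}c_i$ and $h(\mathcal G)=\sum_{i\in\mathcal G}h_i$. Our results are expressed through

$$E_n(k)=\max_{0\le\lambda\le1}\Big\{\sum_{i=1}^n\min(\lambda c_i,h_i)-\lambda k\Big\},\qquad k\ge0. \tag{2}$$

By linear programming duality, this is the least cost of reducing the total secrecy capacity to at most $k$, if deleting component $i$ costs $h_i$ and fractional deletions are allowed. The function $E_n$ is nonnegative and non-increasing, and

$$h([n])-k\le E_n(k)\le h([n]). \tag{3}$$

### B. Capacity and Converse Results for Regular Channels

**Theorem 1 (Two-Sided Estimate).** For each $\gamma\in(0,1)$ there is $A=A(d,\kappa,\gamma)$ such that, for all $n\ge1$ and $N=e^k\ge2$,

$$A^{-1}\exp\big[-A\,E_n((1-\gamma)k)\big]\ \le\ \omega_n(N)\ \le\ A\exp\big[-E_n((1+\gamma)k)/A\big].$$

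**Theorem 2 (Converse Bounds).** There is $K=K(d,\kappa)\ge1$ such that every code has the following properties.

(a) The eavesdropper has a decoder with error probability at most $\sqrt{2\varepsilon\,e^{K^2h([n])}}$.

(b) Let $\gamma\in(0,1)$, $a=\gamma^2/(64K)$ and $E=E_n((1-\gamma)k)$. If $1+E\le ak$, then

$$\max\Big\{(1-\varepsilon)^4e^{-KE},\ 1-\sqrt{2\varepsilon e^{KE}}\Big\}\le\min\Big\{\delta,\ \frac{4(1+I(M;Z^n))}{\gamma k}\Big\}+3e^{-ak}. \tag{4}$$

These bounds answer the question of the introduction.

**Theorem 3 (Dichotomy).**

(a) If $\sum_ih_i=\infty$, there are codes with $k_n\to\infty$, $\varepsilon_n\to0$ and $I(M;Z^n)\to0$.

(b) If $\sum_ih_i<\infty$, every code sequence with $\varepsilon_n\to0$ can be decoded by the eavesdropper with vanishing error. Moreover, if $k_n\to\infty$ and either $\delta_n\to0$ or $I(M;Z^n)=o(k_n)$, then $\varepsilon_n\to1$.

**Theorem 4 (Capacity at Every Scale).** For every scale $b_n\to\infty$ and all $\varepsilon,\delta\in[0,1)$,

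$$\mathsf C_{\varepsilon,0}=\mathsf C_{0,\delta}=\sup\{R>0:E_n(Rb_n)\to\infty\}, \tag{5}$$

$$\overline{\mathsf C}=\sup\{R>0:\sup_nE_n(Rb_n)=\infty\}, \tag{6}$$

where $\sup\emptyset=0$. If $b_n/\sqrt n\to\infty$, these values are respectively the limit inferior and limit superior of $c([n])/b_n$.

In particular, at the linear scale the partial strong converse holds if and only if $\frac1n\sum_{i\le n}c_i$ converges. For regular channels and variational leakage, this is a necessary and sufficient condition of the kind sought in [2].

*Neither regularity condition can be dropped from Theorem 3.* For (R1), take a noiseless binary main channel, and erase the eavesdropper's $i$-th symbol with probability $1/(i+1)$. Then $\sum h_i<\infty$, but the parity of $n$ uniform inputs is asymptotically secret.

For (R2), let the input be a pair of bits. The first passes through a BSC(0.1) whose output both receivers see. The second reaches only the legitimate receiver, through a BSC with crossover probability $\frac12-\frac1{4\sqrt i}$. Here $h_i=\Theta(i^{-2})$, yet Theorem 3(a) applies to the second bits alone.

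### C. Results for Specific Channel Models

**Corollary 5 (Blocklength for One Secret Bit).** Let all components equal one $\kappa$-regular degraded channel with secrecy capacity $c>0$ and main capacity $C$. There is $\omega_0=\omega_0(d,\kappa)>0$ such that, for $0<\omega\le\omega_0$, the least $n$ with $\omega_n(2)\le\omega$ is

$$\Theta\Big(\frac C{c^2}\log\frac1\omega\Big).$$

The implied constants depend only on $d$ and $\kappa$.

**Corollary 6 (A Fading Advantage).** Let $W_{Y,i}$ and $W_{Z,i}$ be BSCs with crossover probabilities $0.1$ and $0.1(1+i^{-\alpha})$, where $0<\alpha<1$. Then $c([n])=\Theta(n^{1-\alpha})$, and the following hold.

(a) If $\alpha<\frac12$, then $\mathsf C_{0,0}=\overline{\mathsf C}=1$ at scale $c([n])$.

(b) If $\alpha>\frac12$, then $\inf_n\omega_n(2)>0$.

(c) If $\alpha=\frac12$, then at scale $\sqrt n$ and for all $\varepsilon,\delta\in(0,1)$,

$$\mathsf C_{\varepsilon,0}=\mathsf C_{0,\delta}=\overline{\mathsf C}=0,\qquad\text{but}\qquad\mathsf C_{\varepsilon,\delta}>0.$$

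(d) If $\alpha=\frac12$, all message lengths $k_n=o(\sqrt n)$ are attainable with $\varepsilon_n,\delta_n\to0$. However, there is $\beta<\frac12$ such that strong secrecy and $\limsup\varepsilon_n<1$ force $k_n=O(n^\beta)$.

For stationary channels at the linear scale, the strong converse extends from the edge $\delta=0$ treated in [2] to the triangle $\varepsilon+\delta<1$ [6]. In (c), it holds on the edges $\delta=0$ and $\varepsilon=0$ and at no interior point.

## IV. Conclusion and Future Work

For regular degraded components, the series $\sum c_i^2/C_i$ decides whether secrecy is possible, and $E_n$ determines how much can be sent. Three questions remain.

First, we have not found the constants in Theorem 1. They would be needed for the value of $\mathsf C_{\varepsilon,\delta}$ in Corollary 6(c) and the best $\beta$ in Corollary 6(d). Second, the examples after Theorem 4 show that irregular channels need a different summand. Third, our converse uses degradedness to control the gap between the receivers in every input direction by the single number $c_i$. We have no replacement for this step for non-degraded channels.

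## V. Proofs

The symbol $\lesssim$ hides a factor depending only on $d$ and $\kappa$. We use Bernstein's inequality in the following form. If $S$ is a sum of independent variables bounded in absolute value by $K$, and $\operatorname{Var}S\le\sigma^2$, then for either sign and $x>0$,

$$\Pr\big(\pm(S-\mathbb ES)\ge x\big)\le\exp\Big(-\frac{x^2}{2\sigma^2+2Kx}\Big). \tag{7}$$

### A. Single-Letter Estimates

Fix a component and drop its index. Let $P^*$ attain (1), and let $Q(y|z)$ be the conditional law of $Y$ given $Z$ under $P^*$. Define

$$\imath_Y=\log\frac{W_Y(y|x)}{P^*W_Y(y)},\qquad\imath_Z=\log\frac{W_Z(z|x)}{P^*W_Z(z)},\qquad\Lambda=\imath_Y-\imath_Z.$$

Put $\tilde W(y,z|x)=W_Z(z|x)Q(y|z)$. Degradedness gives $W=e^\Lambda\tilde W$.

**Lemma 1.** There is $K=K(d,\kappa)\ge1$ with the following properties.

(a) $|\imath_Y|,|\imath_Z|,|\Lambda|\le K$. Under $P^*$, both $\mathbb E\imath_Y^2$ and $\mathbb E\imath_Z^2$ are at most $KC$.

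(b) For every $x$, we have $\mathbb E[\Lambda|x]\le c$, $\mathbb E[\Lambda^2|x]\le Kc$ and $\chi^2(\tilde W(\cdot|x)\|W(\cdot|x))\le Kc$.

(c) If $t\le1/K$, there is a strictly positive channel $W'$ such that $J_{W'}(P,v)\ge J_{W_Y}(P,v)$ for all $P$ and $v$. For every $x$, the $\chi^2$-divergence between $W'(\cdot|x)$ and $W_Z(\cdot|x)$, in either order, is at most $Kh$.

*Proof.* Condition (R1) passes to $W_Z$ and $W$. For each of these channels, any two output distributions therefore have ratio in $[\kappa,1/\kappa]$. This bounds $\imath_Y$, $\imath_Z$ and $\Lambda$.

If $\ell=\log(P_1/P_2)$ is bounded, the four quantities $D(P_1\|P_2)$, $\mathbb E_{P_1}\ell^2$, $\chi^2(P_1\|P_2)$ and $\chi^2(P_2\|P_1)$ agree up to factors depending only on the bound. Indeed, they are the $P_1$-means of $\ell+e^{-\ell}-1$, $\ell^2$, $e^{-\ell}(e^\ell-1)^2$ and $(e^{-\ell}-1)^2$. Part (a) follows, since $I(X;Z)\le I(X;Y)\le C$.

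The derivative of the objective in (1) at $P^*$, toward the point mass $1_x$, equals $\mathbb E[\Lambda|x]-c$. It is nonpositive by optimality. Since $\mathbb E[\Lambda|x]=D(W(\cdot|x)\|\tilde W(\cdot|x))$, part (b) follows.

For (c), first let $v$ have sum zero. Put $f=vW_Y/PW_Y$ and $g=vW_Z/PW_Z$. Under the input $P$ we have $g(Z)=\mathbb E[f(Y)|Z]$. Hence

$$J_{W_Y}(P,v)-J_{W_Z}(P,v)=\mathbb E(f(Y)-g(Z))^2=\sum_{y,z}\frac{\big(vW(y,z)-g(z)PW(y,z)\big)^2}{PW(y,z)},$$

where the sum is over pairs with $T(z|y)>0$. Because $v\tilde W=g\cdot P\tilde W$, the expression being squared equals

$$\sum_x\big(v(x)-g(z)P(x)\big)\,(W-\tilde W)(y,z|x).$$

Also $|g|\le\|v\|_1/\kappa$ and $PW\ge\kappa W(\cdot|x)$. Cauchy–Schwarz and (b) give

$$J_{W_Y}(P,v)-J_{W_Z}(P,v)\lesssim c\,\|v\|_2^2. \tag{8}$$

The largest eigenvalue in (R2) is at least $C$, because $\|1_x-u\|_2\le1$ and

$$C\le\max_xD(W_Y(\cdot|x)\|uW_Y)\le\max_xJ_{W_Y}(u,1_x-u).$$

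Neither form in (8) changes if we add to $v$ a vector annihilated by $W_Y$, and all such vectors have sum zero. We may thus take $v$ orthogonal to them. Then (R1) and (R2) give $J_{W_Y}(P,v)\ge\kappa^2C\|v\|_2^2$. So for some $K_1=K_1(d,\kappa)$ and all zero-sum $v$,

$$J_{W_Z}(P,v)\ge(1-K_1t)\,J_{W_Y}(P,v). \tag{9}$$

Put $\xi=2K_1t$, and take $K$ so large that $t\le1/K$ implies $\xi\le\kappa/2$. Let $\nu$ be the capacity-achieving output distribution of $W_Z$, and set

$$W'(z|x)=(1+\xi)W_Z(z|x)-\xi\nu(z).$$

This is a channel with $W'\ge W_Z/2$. Since $D(W_Z(\cdot|x)\|\nu)\le C$, both divergences in (c) are at most

$$2\xi^2\chi^2(\nu\|W_Z(\cdot|x))\lesssim t^2C=h.$$

For zero-sum $v$, we have $vW'=(1+\xi)vW_Z$ and $PW'\le(1+\xi)PW_Z$. By (9),

$$J_{W'}\ge(1+\xi)J_{W_Z}\ge(1+\xi)(1-\xi/2)J_{W_Y}\ge J_{W_Y}.$$

Finally, any $v$ can be written as $v_0+sP$ with $v_0$ of sum zero, and $J_F(P,v)=J_F(P,v_0)+s^2$ for both channels. ∎

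From now on $K$ is the constant of Lemma 1. Note that $c_i\le K$.

### B. Proof of Theorem 2

*Step 1: transferring the decoder.* Partition $[n]$ into $\mathcal L$ and $\mathcal H$, with $t_i\le1/K$ on $\mathcal L$. For $i\in\mathcal L$, let $Z_i'$ be the output of $W_i'$ on input $X_i$.

For an observation $O$, the decoder that samples from the posterior succeeds with probability

$$\Gamma(O)=\sum_{m,o}\frac{P(m,o)^2}{P(o)}.$$

By Jensen's inequality, $\Gamma(Y^n)\ge\mathbb E\max_mP(m|Y^n)^2\ge(1-\varepsilon)^2$.

Replace $Y_i$ by $Z_i'$, one index of $\mathcal L$ at a time. If $O$ denotes the other $n-1$ observations, memorylessness gives

$$\Gamma(O,Y_i)=\sum_oP(o)\sum_mJ_{W_{Y,i}}\big(P_{X_i|o},\,P_{MX_i|o}(m,\cdot)\big),$$

and likewise for $Z_i'$. By Lemma 1(c), no replacement decreases $\Gamma$. Thus a randomized decoder $\psi$ succeeds on $(Z'_{\mathcal L},Y_{\mathcal H})$ with probability at least $(1-\varepsilon)^2\ge1-2\varepsilon$.

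Let $\mathbb P'$ be the law of this experiment, and $\mathbb P$ its law when $\psi$ is fed $(Z_{\mathcal L},Y_{\mathcal H})$. Conditioning on $(M,X^n)$ shows that $1+\chi^2$ between these laws, in either order, is at most $\prod_{\mathcal L}(1+Kh_i)\le e^{Kh(\mathcal L)}$. By Cauchy–Schwarz, every event $\mathcal B$ satisfies

$$\mathbb P(\mathcal B)^2\le e^{Kh(\mathcal L)}\mathbb P'(\mathcal B),\qquad\mathbb P'(\mathcal B)^2\le e^{Kh(\mathcal L)}\mathbb P(\mathcal B).$$

The success probability $\pi$ of $\psi(Z_{\mathcal L},Y_{\mathcal H})$ therefore obeys

$$\pi\ge\max\Big\{(1-\varepsilon)^4e^{-Kh(\mathcal L)},\ 1-\sqrt{2\varepsilon e^{Kh(\mathcal L)}}\Big\}. \tag{10}$$

*Step 2: part (a).* Take $\mathcal L=\{i\le n:t_i\le1/K\}$. For $i\in\mathcal H$, the eavesdropper draws $\tilde Y_i\sim Q_i(\cdot|Z_i)$. She then outputs $\psi(Z_{\mathcal L},\tilde Y_{\mathcal H})$.

Given $X_i$, the $\chi^2$-divergence of $\tilde Y_i$ from $Y_i$ is at most $Kc_i\le K^2h_i$, by Lemma 1(b) and data processing. So $1+\chi^2$ of her experiment from $\mathbb P'$ is at most $e^{K^2h([n])}$. Cauchy–Schwarz, applied to the error event, proves (a).

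*Step 3: the partition for part (b).* Order the components by decreasing $t_i$. Let $\mathcal H_0$ be the shortest initial segment with $c(\mathcal H_0)\ge(1-\gamma)k$, or $[n]$ if there is none. Then $c(\mathcal H_0)\le(1-\gamma)k+K$.

We also have $h([n]\setminus\mathcal H_0)\le E$. If this set is nonempty, the bound follows by taking $\lambda$ in (2) to be the last $t_i$ in $\mathcal H_0$.

Form $\mathcal H$ by adding to $\mathcal H_0$ all remaining components with $t_i>1/K$. Each has $c_i\le Kh_i$. With $r=\gamma k/4$, the hypothesis $1+E\le ak$ gives

$$h(\mathcal L)\le E,\qquad c(\mathcal H)\le(1-\gamma)k+K(1+E)\le k-3r. \tag{11}$$

*Step 4: bounding $\pi$ from above.* Let $\Lambda_{\mathcal H}=\sum_{i\in\mathcal H}\Lambda_i$. Given $X^n$, its mean is at most $k-3r$ and its variance is at most $Kk$. By (7),

$$\Pr(\Lambda_{\mathcal H}>k-2r)\le e^{-r^2/(4Kk)}=e^{-ak}.$$

Let $\jmath=k+\log P(M|Z^n)$. Consider the auxiliary experiment in which $Y_{\mathcal H}$ is drawn from $Z_{\mathcal H}$ by the kernels $Q_i$. The true law has density $e^{\Lambda_{\mathcal H}}$ with respect to it.

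In the auxiliary experiment, the law of $(M,Z^n)$ is unchanged, and the output of $\psi$ is independent of $M$ given $Z^n$. The event that $\psi$ succeeds and $\jmath\le r$ thus has auxiliary probability at most $e^{r-k}$. Consequently,

$$\pi\le\Pr(\jmath>r)+e^{-ak}+e^{k-2r}e^{r-k}. \tag{12}$$

The event $\{\jmath>r\}$ has probability at most $e^{-r}$ under $P_M\times P_{Z^n}$, so $\Pr(\jmath>r)\le\delta+e^{-r}$. Also $\mathbb E\jmath^-\le\mathbb Ee^{-\jmath}\le1$, so Markov's inequality gives $\Pr(\jmath>r)\le(1+I(M;Z^n))/r$. Since $e^{-r}\le e^{-ak}$, (10)–(12) prove (4). ∎

### C. Proof of the Lower Bound in Theorem 1

Use $a$ and $E$ from Theorem 2(b). If $KE+5\le ak$, then either $\varepsilon\ge\frac12$, or (4) gives

$$\delta\ge e^{-KE}\big(\tfrac1{16}-3e^{-5}\big)\ge e^{-KE}/25.$$

Otherwise, (3) gives $h([n])\le E+(KE+5)/a$. Any decoder using $Z^n$ succeeds with probability at most $\delta+1/N\le\delta+\frac12$. By Theorem 2(a), either $\delta\ge\frac14$ or $\varepsilon\ge e^{-K^2h([n])}/32$.

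In every case, $\varepsilon+\delta\ge A^{-1}e^{-AE}$ for a suitable $A$. ∎

### D. Proof of the Upper Bound in Theorem 1

This proof uses only Lemma 1(a), so it does not need (R2). An *access structure* is a family of subsets of a finite index set that is closed under supersets and does not contain $\emptyset$. The first lemma is the finite form of a result of [12]. We include its short proof.

**Lemma 2.** For any access structure $\mathcal F$ on a finite set of positive integers, a secret $m\in\mathbb Z_N$ can be randomly split so that share $j$ lies in $\mathbb Z_N^{2^{j-1}}$. The shares indexed by a member of $\mathcal F$ determine $m$, and the shares indexed by any other set have a law independent of $m$.

*Proof.* By relabeling and padding, assume the indices are $1,\dots,J$. We use induction on $J$, the case $J=0$ being trivial. On $\{2,\dots,J\}$, define

$$\mathcal F_0=\{\mathcal A:\mathcal A\in\mathcal F\},\qquad\mathcal F_1=\{\mathcal A:\mathcal A\cup\{1\}\in\mathcal F\}\supseteq\mathcal F_0.$$

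Share $m$ according to $\mathcal F_0$. If $\{1\}\in\mathcal F$, let share 1 be $m$, and we are done.

Otherwise, draw $R$ uniformly from $\mathbb Z_N$, let share 1 be $m-R$, and independently share $R$ according to $\mathcal F_1$. Share $j\ge2$ then has at most $2\cdot2^{j-2}$ symbols, and members of $\mathcal F$ recover $m$. A non-member containing 1 sees the uniform symbol $m-R$ together with data independent of $(m,R)$. A non-member omitting 1 sees shares of $R$ together with independent shares that reveal nothing about $m$. ∎

For a block $\mathcal G\subseteq[n]$ with independent inputs $X_i\sim P_i^*$, write

$$U_{\mathcal G}=\sum_{i\in\mathcal G}\imath_{Y,i},\qquad V_{\mathcal G}=\sum_{i\in\mathcal G}\imath_{Z,i}.$$

Then $\mathbb EU_{\mathcal G}-\mathbb EV_{\mathcal G}=c(\mathcal G)$ and $\mathbb EV_{\mathcal G}\ge0$. The next lemma uses threshold decoding and resolvability, as in [4], [5], but treats their failure events as erasure patterns.

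**Lemma 3.** Let $\mathcal G_j$ be finitely many disjoint blocks indexed by positive integers, and let $\theta_j,g_j\ge0$. Suppose that

$$p_j:=\Pr\big(U_{\mathcal G_j}>\theta_j+2^{j-1}k+2g_j\big)\ >\ q_j:=\Pr\big(V_{\mathcal G_j}>\theta_j\big)$$

for each $j$. With $B(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}$,

$$\omega_n(N)\le\prod_jB(p_j,q_j)+4\sum_je^{-g_j/2}.$$

*Proof.* Let $\mathsf P$ and $\mathsf Q$ be the laws of random sets that contain each $j$ independently with probabilities $p_j$ and $q_j$, respectively. Define

$$\mathcal F=\{\mathcal A:\mathsf P(\mathcal A)>\mathsf Q(\mathcal A)\}.$$

This is an access structure because $p_j>q_j$ for every $j$. Moreover,

$$\mathsf P(\mathcal F^c)+\mathsf Q(\mathcal F)=\sum_{\mathcal A}\min\{\mathsf P(\mathcal A),\mathsf Q(\mathcal A)\}\le\prod_jB(p_j,q_j). \tag{13}$$

*Encoding.* Split $M$ by Lemma 2. For each $j$ and each possible value $s$ of share $j$, draw $L_j=\lceil e^{\theta_j+g_j}\rceil$ independent codewords from $\prod_{\mathcal G_j}P_i^*$. On block $j$, send a uniformly chosen codeword belonging to the actual share. Send a fixed symbol outside the blocks. All codebooks are public.

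*Error.* A codeword *passes* if its information density with the received block exceeds $\theta_j+2^{j-1}k+2g_j$. The receiver records a share if exactly one codeword passes, and an erasure otherwise.

Averaged over the codebooks, the transmitted codewords pass independently with probabilities $p_j$. Some other codeword passes in block $j$ with probability at most

$$e^{2^{j-1}k}L_j\,e^{-\theta_j-2^{j-1}k-2g_j}\le2e^{-g_j}.$$

Hence $\mathbb E\varepsilon\le\mathsf P(\mathcal F^c)+2\sum_je^{-g_j}$.

*Leakage.* Fix a block and drop $j$. Let $P_s$ be the eavesdropper's output law given the codebook and the share $s$. With $X$ a random codeword, the measure

$$\mu(z)=\mathbb E\big[W_Z(z|X)\,\mathbf 1\{V_{\mathcal G}(X,z)\le\theta\}\big]$$

has mass $1-q$. Let $\hat\mu_s\le P_s$ be the corresponding empirical average over the codewords of $s$. Writing $P_Z(z)=\mathbb EW_Z(z|X)$, we have $\operatorname{Var}\hat\mu_s(z)\le e^\theta P_Z(z)^2/L$. Therefore

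$$\mathbb E\|(\mu-P_s)^+\|_1\le\mathbb E\|\mu-\hat\mu_s\|_1\le e^{-g/2}.$$

Raise $P_s$ to $\max(P_s,\mu)$, and remove the excess mass from the part above $\mu$. This gives a distribution $\tilde P_s=\mu+qR_s$, where $R_s$ is a distribution, with $\mathbb E\,\mathbb V(P_s,\tilde P_s)\le e^{-g/2}$. Since $\mu$ does not depend on $s$, the channel $s\mapsto\tilde P_s$ can be simulated from an erasure channel that reveals $s$ with probability $q$.

Make this replacement in every block. By data processing and Lemma 2, the leakage of the resulting system is at most $\mathsf Q(\mathcal F)$. The replacement moves each of $P_{MZ^n}$ and $P_M\times P_{Z^n}$ by at most $\sum_je^{-g_j/2}$ in expected variational distance. Thus $\mathbb E\delta\le\mathsf Q(\mathcal F)+2\sum_je^{-g_j/2}$.

Add the two bounds, apply (13), and select codebooks that are no worse than average. ∎

It remains to choose thresholds. This must work even when a block's two spectra almost coincide.

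**Lemma 4.** There is $b=b(d,\kappa)>0$ with the following property. Suppose $\tau/8<t_i\le\tau\le1$ on $\mathcal G$, and $0\le D\le c(\mathcal G)/2-1$. Then for some $\theta\ge0$, the numbers $p=\Pr(U_{\mathcal G}>\theta+D)$ and $q=\Pr(V_{\mathcal G}>\theta)$ satisfy

$$p>q,\qquad B(p,q)\le e^{-b\,h(\mathcal G)}.$$

*Proof.* Drop the subscript $\mathcal G$. Put $\Delta=c(\mathcal G)\ge2$ and $\sigma^2=8K\Delta/\tau\ge1$. By Lemma 1(a), both $U$ and $V$ have variance at most $\sigma^2$. Moreover,

$$\rho:=\frac{\Delta^2}{\sigma^2}=\frac{\tau\Delta}{8K}\ge\frac{h(\mathcal G)}{8K}.$$

If $\rho\ge192$, take $\theta=\mathbb EV+\Delta/4$. Then $\theta+D\le\mathbb EU-\Delta/4$, and (7) bounds both $q$ and $1-p$ by $e^{-\rho/48}$. Hence $p>q$ and $B(p,q)\le2e^{-\rho/96}\le e^{-\rho/192}$.

Now let $\rho<192$, and regard $p$ and $q$ as functions of $\theta$. Since $\mathbb EV^-\le\mathbb Ee^{-V}=1$,

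$$\int_0^\infty(p-q)\,d\theta=\mathbb E(U-D)^+-\mathbb EV^+\ge\Delta-D-1\ge\Delta/2.$$

Let $\phi$ be the maximum of $1-B(p,q)$ over those $\theta\ge0$ with $p>q$. It exists because $p$ and $q$ take finitely many values. The identity

$$2(1-B(p,q))=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$$

gives $p-q\le\sqrt{8\phi\min(p,1-q)}$. It follows that

$$\Delta/2\le\sqrt{8\phi}\int_0^\infty\sqrt{\min(p,1-q)}\,d\theta.$$

The interval $[\mathbb EV,\mathbb EU]$ contributes at most $\Delta\le14\sigma$ to this integral. Below it, use the lower tail of $V$, and above it, the upper tail of $U$. By (7), each of these parts contributes at most

$$\int_0^\infty e^{-x^2/(4\sigma^2+4Kx)}\,dx\lesssim\sigma.$$

Hence $\rho\lesssim\phi$, and the maximizing $\theta$ has $B(p,q)\le e^{-\phi}$. ∎

We now prove the upper bound. Let $E=E_n((1+\gamma)k)$. A constant encoder gives $\omega_n(N)\le1$, so we may assume $E\ge1$. Set

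$$\lambda_0=\frac E{96(k+E)},\qquad\mathcal H=\{i\le n:t_i>\lambda_0\},\qquad\mathcal L=[n]\setminus\mathcal H.$$

*Case 1: $\Delta:=c(\mathcal H)\ge(1+\gamma)k+E/2$.* Use the single block $\mathcal G_1=\mathcal H$, with $g_1=\gamma\Delta/8$ and $\theta_1=\mathbb EV_{\mathcal H}+g_1$. Since $\Delta-k\ge\gamma\Delta/2$, we have $\theta_1+k+2g_1\le\mathbb EU_{\mathcal H}-g_1$. Both variances are at most $K\Delta/\lambda_0$, so (7) gives

$$\max(q_1,1-p_1)\le\exp\Big(-\frac{\gamma^2\lambda_0\Delta}{192K}\Big).$$

Here $\lambda_0\Delta\ge E/192$ and $g_1\ge\gamma E/16$. Once $E$ exceeds a constant depending on $K$ and $\gamma$, we have $p_1>q_1$, and Lemma 3 gives the claim. Smaller $E$ are covered by enlarging $A$.

*Case 2: $c(\mathcal H)<(1+\gamma)k+E/2$.* For every $\lambda\in[0,1]$, the objective defining $E$ is at most

$$h(\mathcal L)+\lambda\big(c(\mathcal H)-(1+\gamma)k\big)\le h(\mathcal L)+E/2.$$

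Thus $h(\mathcal L)\ge E/2$. For $j\ge1$, let

$$\mathcal G_j=\{i\le n:8^{-j}\lambda_0<t_i\le8^{1-j}\lambda_0\}.$$

Retain the blocks with $h(\mathcal G_j)\ge2^{-j}E/4$. Their values of $h$ sum to at least $E/4$, and each satisfies

$$c(\mathcal G_j)\ge\frac{8^{j-1}h(\mathcal G_j)}{\lambda_0}\ge3\cdot4^j(k+E).$$

Take $g_j=2^jE$ and $D_j=2^{j-1}k+2g_j$. Then

$$D_j+1\le3\cdot2^j(k+E)\le c(\mathcal G_j)/2.$$

Lemma 4 therefore supplies a threshold for each retained block, and Lemma 3 yields

$$\omega_n(N)\le e^{-bE/4}+4\sum_{j\ge1}e^{-2^{j-1}E}\le e^{-bE/4}+8e^{-E}.\qquad∎$$

### E. Proof of Theorem 3

For (a), take $N_n=\lceil e^{h([n])/4}\rceil$ and $\gamma=\frac12$. By (3) and Theorem 1, for large $n$ there are codes with

$$\varepsilon_n+\delta_n\le Ae^{-h([n])/(2A)}.$$

We can couple $M$ to a uniform variable that is independent of $Z^n$ and differs from $M$ with probability $\delta_n$. Fano's inequality then gives $I(M;Z^n)\le\delta_nk_n+H_{\mathrm b}(\delta_n)\to0$, where $H_{\mathrm b}$ is the binary entropy.

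For (b), the first claim follows from Theorem 2(a). The second follows from (4), since (3) bounds $E$ uniformly. ∎

### F. Proof of Theorem 4

Suppose $E_n(Rb_n)\to\infty$, and let $0<R'<R$. Apply Theorem 1 with $N_n=\lceil e^{R'b_n}\rceil$ and $(1+\gamma)R'<R$. It gives $\omega_n(N_n)\to0$, which proves the direct part of (5).

If the divergence holds only along a subsequence, use these codes on that subsequence and a constant encoder elsewhere. This proves the direct part of (6).

Conversely, let $R$ exceed the supremum in (5), so that $E_n(Rb_n)$ is bounded along a subsequence. Consider codes with $\liminf k_n/b_n>R$. For small $\gamma$, monotonicity shows that $E_n((1-\gamma)k_n)$ is bounded along the same subsequence. Along it, (4) shows that $\delta_n\to0$ forces $\varepsilon_n\to1$, and that $\varepsilon_n\to0$ forces $\delta_n\to1$. This proves (5). If $R$ exceeds the supremum in (6), the argument applies to the entire sequence and proves (6).

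For the last statement, note that $E_n(k)=0$ when $k\ge c([n])$. In the other direction, $\min(\lambda c_i,h_i)\ge\lambda c_i-\lambda^2C_i/4$ and $C_i\le\log d$. Taking $\lambda=n^{-1/2}$ gives

$$E_n(Rb_n)\ge\frac{c([n])-Rb_n}{\sqrt n}-\frac{\log d}4.$$

These two facts evaluate (5) and (6) when $b_n/\sqrt n\to\infty$. ∎

### G. Proofs of Corollaries 5 and 6

For Corollary 5, take $N=2$ and $\gamma=\frac12$. By (3), both values of $E_n$ in Theorem 1 lie in $[nh-2,nh]$, where $h=c^2/C\le\log d$. Solving the two bounds for $n$ proves the claim. ∎

In Corollary 6, $C_i$ is constant and $t_i$ is decreasing, with

$$c_i=H_{\mathrm b}\big(0.1(1+i^{-\alpha})\big)-H_{\mathrm b}(0.1)=\frac{\log9}{10}\,i^{-\alpha}+O(i^{-2\alpha}).$$

Part (a) follows from the last statement of Theorem 4. Part (b) follows from Theorem 1 and (3), since $\sum h_i<\infty$.

Let $\alpha=\frac12$. Then $h_i=\zeta/i+O(i^{-3/2})$ for a constant $\zeta>0$. For $k\ge1$, the least $m$ with $c([m])\ge k$ is $\Theta(k^2)$. From (2), using $\lambda=t_m$ for the lower bound when $m\le n$,

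$$\sum_{m<i\le n}h_i\le E_n(k)\le\sum_{m\le i\le n}h_i.$$

Hence, uniformly in $n\ge1$ and $k\ge1$,

$$E_n(k)=\zeta\log^+(n/k^2)+O(1). \tag{14}$$

For fixed $R>0$, (14) shows that $E_n(R\sqrt n)$ is bounded, so Theorem 4 gives the three zeros in (c). Its limit inferior tends to infinity as $R\downarrow0$, so Theorem 1 gives $\mathsf C_{\varepsilon,\delta}>0$. The same bound proves the first claim of (d).

Finally, assume strong secrecy and $\limsup\varepsilon_n<1$. Take $\gamma=\frac12$ in Theorem 2(b), and consider large $n$ with $k_n\ge2$. If $1+E>ak_n$, then $k_n=O(\log n)$ by (14). Otherwise (4) gives $e^{-KE}=O(1/k_n)$, and so

$$\log k_n\le K\zeta\log^+(n/k_n^2)+O(1).$$

In both cases $k_n=O(n^\beta)$, with $\beta=K\zeta/(1+2K\zeta)<\frac12$. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, pp. 1355–1387, 1975.

[2] V. Y. F. Tan and M. R. Bloch, "Information spectrum approach to strong converse theorems for degraded wiretap channels," *IEEE Trans. Inf. Forensics Security*, vol. 10, pp. 1891–1904, 2015. arXiv:1406.6758.

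[3] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, pp. 214–224, 1948.

[4] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, pp. 8077–8098, 2013.

[6] M. Hayashi, H. Tyagi and S. Watanabe, "Strong converse for a degraded wiretap channel via active hypothesis testing," arXiv:1410.0443, 2014.

[7] E. Graves and T. F. Wong, "Wiretap channel capacity: Secrecy criteria, strong converse, and phase change," arXiv:1701.07347, 2017.

[8] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625, 2018.

[9] H.-C. Cheng, C. Hirche and M. Tomamichel, "The exact strong converse exponent for private communication over quantum channels," arXiv:2609.38144, 2026.

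[10] Y. Zhao, H. Chi, S. Xu, L. Wu and Y. Fan, "A proof of non-stationary channel polarization," arXiv:1812.00160, 2018.

[11] W. Yang, R. F. Schaefer and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," arXiv:1706.03866, 2017.

[12] I. Komargodski, M. Naor and E. Yogev, "How to share a secret, infinitely," *Electronic Colloquium on Computational Complexity*, Report 23, 2016.

[13] F. Benhamouda, S. Halevi and L. Stambler, "Weighted secret sharing from wiretap channels," in *Proc. Conf. Information-Theoretic Cryptography*, 2023.

[14] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[15] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
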